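# Doubly stochastic primal-dual splitting with vanishing updating probabilities: a sharp logarithmic threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Loopless variance reduction recomputes a full gradient each time a coin shows heads. We ask how fast the probability of heads may tend to zero in the primal-dual splitting algorithm of Vũ and Papadimitriou when the stepsizes stay constant. We first prove almost sure weak convergence for the probabilities $a/(k+a)$ with any $a>1$, under an explicit stepsize condition. We then prove a lower bound that applies to every sequence of probabilities. Let $\eta$ be the product of the stepsize and the Lipschitz constant. The least expected number of full gradients in $k$ iterations that guarantees convergence is asymptotically $(1+\eta/2+\mathcal O(\eta^{3/2}))\ln k$. Below this threshold, the iterates can tend to infinity almost surely on a problem with a unique primal solution. In particular, the probabilities $1/(k+1)$ fail for every stepsize, and so does the deterministic doubling schedule.

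**Keywords:** Loopless variance reduction, Saddle point problem, Primal-dual splitting, Almost sure convergence, Lower bound.

**Mathematics Subject Classifications (2010)**: 49M29, 65K10, 90C15, 90C25.

## 1 Introduction

This paper concerns the number of full gradients that a loopless method needs in order to solve the following problem.

**Problem 1.1** Let $\mathcal H$ and $\mathcal G$ be separable real Hilbert spaces, and let $L\colon\mathcal H\to\mathcal G$ be linear and bounded. Let $f$ on $\mathcal H$ and $g,\ell_1,\dots,\ell_{n_d}$ on $\mathcal G$ be proper, lower semicontinuous and convex. Suppose that each conjugate $\ell_j^\star$ has a $\nu$-Lipschitz gradient, and let $h_1,\dots,h_{n_p}\colon\mathcal H\to\mathbb R$ be convex with $\mu$-Lipschitz gradients, where $\mu,\nu>0$. Set $h=n_p^{-1}\sum_i h_i$ and $\ell^\star=n_d^{-1}\sum_j\ell_j^\star$. With $\square$ denoting infimal convolution, the primal problem is

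$$\underset{x\in\mathcal H}{\text{minimize}}\;\; h(x)+(\ell\,\square\,g)(Lx)+f(x).\tag{1.1}$$

We seek a saddle point of its Lagrangian

$$K(x,v)=h(x)+f(x)+\langle Lx\mid v\rangle-g^\star(v)-\ell^\star(v).\tag{1.2}$$

**Prior and related work**: This model goes back to [7]. Vũ and Papadimitriou [21] solve it by combining the reflected step of [16, 6] with the loopless form [10, 13] of the SVRG estimator [11]. Their method stores a primal and a dual snapshot and refreshes them with fixed probabilities $p$ and $q$. Their convergence theorem requires stepsizes below $\underline p/(2-2\underline p)$, where $\underline p=\min\{p,q\}$. The closest other results are the following.

(i) Stepsizes independent of a fixed probability are known for minimization [13] and for primal-dual splittings with one finite sum [19]. For general monotone finite sums, the stepsizes in [2] and [1] are of order $p$ and $\sqrt p$. With a fixed probability, the number of full gradients grows linearly with the number $k$ of iterations.

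(ii) For minimization, SVRG++ [3] uses about $\log_2k$ full gradients. It has two loops, doubles the epoch length, and takes averages as snapshots.

(iii) Probabilities that depend on the iteration are used together with momentum in accelerated methods for minimization [14, 15].

These are all sufficient conditions. We ask how rarely the coins may show heads if the stepsizes are constant and the iterates must converge on every instance. We know of no earlier result that identifies this threshold or its order of growth.

**Contribution**: Let $p_k$ and $q_k$ be the probabilities used at iteration $k$.

(i) We prove almost sure weak convergence and summability of the smoothed gap under a stepsize condition that involves one scalar for each sequence of probabilities (Theorem 3.4). It covers $p_k=a/(k+a)$ for every $a>1$.

(ii) Let $\tau$ be the primal stepsize and $\eta=\tau\mu\le1/20$. For every sequence with
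$$\liminf_{k\to\infty}\frac1{\ln k}\sum_{j\le k}p_j<1+\frac{\eta}{2(1-\eta)},$$
we construct an instance on which $\|x_k\|\to+\infty$ almost surely (Theorem 3.12). No monotonicity or regularity of $(p_k)$ is assumed.

(iii) The two bounds agree in the leading constant and in its first-order dependence on the stepsize (Corollary 4.1).

**Structure**: Section 2 fixes the notation. Section 3 states the algorithm and proves the convergence and divergence theorems. Section 4 counts gradient evaluations, and Section 5 lists what remains open.

## 2 Preliminaries

**Notations.** We follow [4] for convex analysis and monotone operators. Points of $\mathcal H\times\mathcal G$ are written $\mathsf x=(x,v)$, and

$$\boldsymbol M\mathsf x=\partial f(x)\times\partial g^\star(v),\qquad \boldsymbol B\mathsf x=(\nabla h(x),\nabla\ell^\star(v)),\qquad \boldsymbol S\mathsf x=(L^\star v,-Lx).\tag{2.1}$$

**Assumptions.** The set $\mathcal S=\operatorname{zer}(\boldsymbol M+\boldsymbol B+\boldsymbol S)$ of saddle points of $K$ is nonempty.

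**Definition 2.1** [20, 9] *For $\beta,\tau,\sigma>0$, the smoothed gap centered at $\mathsf x^\dagger\in\mathcal S$ is*

$$G_\beta(\mathsf x;\mathsf x^\dagger)=\sup_{x',v'}\Big(K(x,v')-K(x',v)-\frac\beta{2\tau}\|x'-x^\dagger\|^2-\frac\beta{2\sigma}\|v'-v^\dagger\|^2\Big).\tag{2.2}$$

This function is convex and nonnegative.

**Lemma 2.2** ([18, Theorem 1]) *Let $(a_k)$ and $(b_k)$ be nonnegative and adapted to a filtration $(\mathcal F_k)$. If $\mathsf E[a_{k+1}\mid\mathcal F_k]\le a_k+b_k$ for all $k$ and $\sum_kb_k<+\infty$ almost surely (a.s.), then $(a_k)$ converges a.s. to a finite limit.*

**Definition 2.3** *For a sequence $p=(p_k)_{k\in\mathbb N}$ in $[0,1]$, set*

$$m_k(p)=\sum_{l\ge k}\ \prod_{j=k+1}^l(1-p_j).\tag{2.3}$$

*The load of $p$ is $H(p)=\sup_{k\ge1}p_km_k(p)$ if every $m_k(p)$ is finite, and $H(p)=+\infty$ otherwise.*

The product $p_km_k$ is the expected number of iterations that use the $k$-th point as their snapshot. Note that

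$$m_{k-1}=1+(1-p_k)m_k.\tag{2.4}$$

**Example 2.4** If $p_k$ is a positive constant for $k\ge1$, then $H(p)=1$. If $p_k=a/(k+a)$ with $a>1$, then $(k+a)/(a-1)$ solves (2.4). Iterating (2.4) and dropping the remainder gives $m_k\le(k+a)/(a-1)$. Hence $H(p)\le a/(a-1)$.

## 3 Algorithm and Convergence properties

### 3.1 Algorithm

**Algorithm 3.1** Let $\tau,\sigma>0$, and let $(p_k)$ and $(q_k)$ be sequences in $[0,1]$ with $p_0=q_0=1$. Choose $\mathsf x_0=\mathsf x_{-1}\in\mathcal H\times\mathcal G$. All coins and indices below are independent. For $k=0,1,\dots$

▷ Step 1. Set
$$\mathsf y_k=(y_k,u_k)=2\mathsf x_k-\mathsf x_{k-1}.\tag{3.1}$$

▷ Step 2. Set
$$w_{1,k}=\begin{cases}y_k&\text{with probability }p_k\\ w_{1,k-1}&\text{otherwise,}\end{cases}\qquad w_{2,k}=\begin{cases}u_k&\text{with probability }q_k\\ w_{2,k-1}&\text{otherwise.}\end{cases}\tag{3.2}$$
Draw $i_k$ and $j_k$ uniformly and form $\mathbf r_k=(z_k,d_k)$, where
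$$\begin{cases}z_k=\nabla h_{i_k}(y_k)-\nabla h_{i_k}(w_{1,k})+\nabla h(w_{1,k})\\ d_k=\nabla\ell^\star_{j_k}(u_k)-\nabla\ell^\star_{j_k}(w_{2,k})+\nabla\ell^\star(w_{2,k}).\end{cases}\tag{3.3}$$

▷ Step 3. Set
$$x_{k+1}=\operatorname{prox}_{\tau f}(x_k-\tau z_k-\tau L^\star u_k),\qquad v_{k+1}=\operatorname{prox}_{\sigma g^\star}(v_k-\sigma d_k+\sigma Ly_k).\tag{3.4}$$

Let $\mathcal F_k$ be generated by the coins and indices of the iterations before $k$, and write $\mathsf E_k=\mathsf E[\,\cdot\mid\mathcal F_k]$.

**Remark 3.2**

(i) If the probabilities are constant for $k\geq1$, this is [21, Algorithm 3.1] with constant stepsizes.

(ii) The substitution $x=\sqrt\tau x'$, $v=\sqrt\sigma v'$ turns $(\tau,\sigma,\mu,\nu,L)$ into $(1,1,\tau\mu,\sigma\nu,\sqrt{\tau\sigma}L)$ and preserves (2.2). **In all proofs of this section we take $\tau=\sigma=1$.**

The next lemma charges each snapshot in advance for its expected future use. Its dual counterpart has the same proof.

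**Lemma 3.3** *Let $\mathsf x^\dagger\in\mathcal S$ and suppose that $H=H(p)<+\infty$. Define*
$$\Xi(x)=\frac1{n_p}\sum_i\|\nabla h_i(x)-\nabla h_i(x^\dagger)\|^2,\qquad Q_k=(m_k-1)\Xi(w_{1,k}),\qquad Q_{-1}=m_0\Xi(x_0).$$
*Then $\mathsf E_kz_k=\nabla h(y_k)$, and*
$$\mathsf E_k[\Xi(w_{1,k})+Q_k]\le H\,\Xi(y_k)+Q_{k-1},\tag{3.5}$$
$$\mathsf E_k\|z_k-\nabla h(x^\dagger)\|^2\le(1+\sqrt H)^2\,\Xi(y_k)+(1+H^{-1/2})(Q_{k-1}-\mathsf E_kQ_k).\tag{3.6}$$

*Proof.* Unbiasedness follows by averaging over $i_k$. For $k\ge1$, the left side of (3.5) equals $m_kp_k\Xi(y_k)+m_k(1-p_k)\Xi(w_{1,k-1})$, so (2.4) applies. For $k=0$ it equals $Q_{-1}$.

The vector $z_k-\nabla h(x^\dagger)$ is $\nabla h_{i_k}(y_k)-\nabla h_{i_k}(x^\dagger)$ minus the centered version of $\nabla h_{i_k}(w_{1,k})-\nabla h_{i_k}(x^\dagger)$. By Young's inequality, its conditional second moment is at most $(1+\sqrt H)\Xi(y_k)+(1+H^{-1/2})\mathsf E_k\Xi(w_{1,k})$. Inserting (3.5) gives (3.6). □

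### 3.2 Convergence properties

#### 3.2.1 Weak convergence

**Theorem 3.4** *Suppose that*
$$\max\Big\{\tau\mu\big(2+\sqrt{H(p)}\big)^2,\ \sigma\nu\big(2+\sqrt{H(q)}\big)^2\Big\}<2-4\sqrt{\tau\sigma}\,\|L\|.\tag{3.7}$$
*Then $\sum_k\mathsf E\|\mathbf r_k-\boldsymbol B\mathsf y_k\|^2<+\infty$, and $(\mathsf x_k)$ converges weakly a.s. to a random point of $\mathcal S$. Moreover, for every $\mathsf x^\dagger\in\mathcal S$ and $\beta>0$,*
$$\sum_{k\ge1}\mathsf E\,G_\beta(\mathsf x_k;\mathsf x^\dagger)\le C\Big(1+\frac1\beta\Big)\Big(\frac{\|x_0-x^\dagger\|^2}\tau+\frac{\|v_0-v^\dagger\|^2}\sigma\Big),\tag{3.8}$$
*where $C$ depends only on $\tau\mu$, $\sigma\nu$, the sequences $p$ and $q$, and a positive lower bound on the slack in (3.7).*

*Proof.* Put $\omega=\|L\|<1/2$, $\mathsf e_k=\mathsf x_k-\mathsf x^\dagger$ and $\Delta_k=\mathsf x_k-\mathsf x_{k-1}$. Step 3 reads
$$-\Delta_{k+1}-\mathbf r_k-\boldsymbol S\mathsf y_k\in\boldsymbol M\mathsf x_{k+1}.\tag{3.9}$$
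By monotonicity of $\boldsymbol M$,
$$\pi_k:=\langle-\Delta_{k+1}-(\mathbf r_k-\boldsymbol B\mathsf x^\dagger)-\boldsymbol S(\mathsf y_k-\mathsf x^\dagger)\mid\mathsf e_{k+1}\rangle\ge0.$$
As in [21, Lemma 3.5], we telescope the skew term. Since $\mathsf y_k-\mathsf x^\dagger=\mathsf e_{k+1}-\Delta_{k+1}+\Delta_k$,
$$-\langle\boldsymbol S(\mathsf y_k-\mathsf x^\dagger)\mid\mathsf e_{k+1}\rangle=\langle\boldsymbol S\Delta_{k+1}\mid\mathsf e_{k+1}\rangle-\langle\boldsymbol S\Delta_k\mid\mathsf e_k\rangle-\langle\boldsymbol S\Delta_k\mid\Delta_{k+1}\rangle.$$
Set $\Phi_k=\|\mathsf e_k\|^2-2\langle\boldsymbol S\Delta_k\mid\mathsf e_k\rangle+\omega\|\Delta_k\|^2$. Then $\Phi_k\ge(1-\omega)\|\mathsf e_k\|^2$, and
$$\Phi_{k+1}+2\pi_k\le\Phi_k-(1-2\omega)\|\Delta_{k+1}\|^2-2\langle\mathbf r_k-\boldsymbol B\mathsf x^\dagger\mid\mathsf e_{k+1}\rangle.\tag{3.10}$$

We estimate the primal part of the last term. Let $H=H(p)$ and $c_{1,k}=\langle\nabla h(y_k)-\nabla h(x^\dagger)\mid y_k-x^\dagger\rangle$. Cocoercivity of the $\nabla h_i$ gives
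$$\|\nabla h(y_k)-\nabla h(x^\dagger)\|^2\le\Xi(y_k)\le\mu c_{1,k}.$$
By (3.7), there is $\alpha$ with
$$\frac{\mu(2+\sqrt H)}2<\alpha<\frac{1-2\omega}{2+\sqrt H}.$$
Write $x_{k+1}-x^\dagger=(y_k-x^\dagger)+(x_{k+1}-x_k)-(x_k-x_{k-1})$. Use unbiasedness for the first and third summands. Apply Young's inequality to the second and third, with weights $(1+\sqrt H)\alpha$ and $\alpha$. By (3.6),
$$\begin{aligned}-2\mathsf E_k\langle z_k-\nabla h(x^\dagger)\mid x_{k+1}-x^\dagger\rangle\le{}&-\Big(2-\frac{\mu(2+\sqrt H)}\alpha\Big)c_{1,k}+\frac{Q_{k-1}-\mathsf E_kQ_k}{\alpha\sqrt H}\\&+(1+\sqrt H)\alpha\,\mathsf E_k\|x_{k+1}-x_k\|^2+\alpha\|x_k-x_{k-1}\|^2.\end{aligned}\tag{3.11}$$
The dual part satisfies the same estimate, with quantities $c_{2,k},\alpha',H',Q'_k$. Define $c_k=c_{1,k}+c_{2,k}$ and
$$\mathcal L_k=\Phi_k+\alpha\|x_k-x_{k-1}\|^2+\alpha'\|v_k-v_{k-1}\|^2+\frac{Q_{k-1}}{\alpha\sqrt H}+\frac{Q'_{k-1}}{\alpha'\sqrt{H'}}.$$
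By (3.10) and (3.11), there is $\varepsilon>0$ such that
$$\mathsf E_k\mathcal L_{k+1}+\varepsilon\,\mathsf E_k\big[c_k+\pi_k+\|\Delta_{k+1}\|^2\big]\le\mathcal L_k.\tag{3.12}$$
We have $\mathcal L_0\le C\|\mathsf e_0\|^2$. Summing (3.12) and (3.6) shows that the expectations of $c_k$, $\pi_k$, $\|\Delta_k\|^2$ and $\|\mathbf r_k-\boldsymbol B\mathsf y_k\|^2$ have sums at most $C\|\mathsf e_0\|^2$. The same then holds for $\|\mathsf x_{k+1}-\mathsf y_k\|^2$ and for $\|\mathsf s_k\|^2$, where
$$\mathsf s_k=-\Delta_{k+1}-(\mathbf r_k-\boldsymbol B\mathsf y_k)+\boldsymbol S(\mathsf x_{k+1}-\mathsf y_k).$$

Since $\mu,\nu\le1$, inclusion (3.9), convexity and the descent lemma give
$$K(x_{k+1},v')-K(x',v_{k+1})\le\langle\mathsf s_k\mid\mathsf x_{k+1}-\mathsf x'\rangle+\tfrac12\|\mathsf x_{k+1}-\mathsf y_k\|^2.$$
Also,
$$\langle\mathsf s_k\mid\mathsf e_{k+1}\rangle=\pi_k+\langle\boldsymbol B\mathsf y_k-\boldsymbol B\mathsf x^\dagger\mid\mathsf e_{k+1}\rangle\le\pi_k+2c_k+\|\mathsf x_{k+1}-\mathsf y_k\|^2.$$
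Hence $G_\beta(\mathsf x_{k+1};\mathsf x^\dagger)\le\pi_k+2c_k+2\|\mathsf x_{k+1}-\mathsf y_k\|^2+\|\mathsf s_k\|^2/(2\beta)$, which proves (3.8).

By Lemma 2.2, applied to (3.12) and (3.5), the sequences $\mathcal L_k$, $Q_k$ and $Q'_k$ converge a.s. Since $\Delta_k\to0$ a.s., $\|\mathsf x_k-\mathsf x^\dagger\|$ converges a.s. As in [8], passing through a countable dense subset of $\mathcal S$ makes the exceptional null set independent of $\mathsf x^\dagger$. Finally,
$$\mathsf s_k+\boldsymbol B\mathsf x_{k+1}-\boldsymbol B\mathsf y_k\in(\boldsymbol M+\boldsymbol B+\boldsymbol S)\mathsf x_{k+1},$$
and the left side tends to $0$ a.s. By maximal monotonicity, every weak cluster point lies in $\mathcal S$. Opial's lemma gives weak convergence. □

#### 3.2.2 Divergence

Set $\eta_0=\min\{\tau\mu,1/20\}$. Throughout this subsection, at least one of the following conditions is assumed.

**(A)** $\displaystyle\liminf_{k\to\infty}\frac1{\ln k}\sum_{j\le k}p_j<1+\frac{\eta_0}{2(1-\eta_0)}$.

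**(B)** For some $\gamma\in\left]0,1\right[$, there are infinitely many $T$ with $\displaystyle p_T\prod_{T<k\le(1+\gamma)T}(1-p_k)\ge\gamma$.

We have $1+\frac\eta{2(1-\eta)}=\big(1-\frac\eta{2-\eta}\big)^{-1}$. Under (A), we can therefore fix $\eta\in\left]0,\eta_0\right[$, $\rho>0$ and $a\in\left]0,2\right[$ with
$$\rho<\frac\eta{2-\eta},\qquad\liminf_{k\to\infty}\frac1{\ln k}\sum_{j\le k}p_j<a,\qquad a(1-\rho)<1.\tag{3.13}$$
If only (B) holds, we require only the first inequality. A *refresh* is an iteration at which the primal coin shows heads, and $\kappa(k)$ is the last refresh up to time $k$. For any sequence we write $\tilde\xi_k=2\xi_k-\xi_{k-1}$.

The idea is as follows. On a suitable quadratic, each refresh preserves at least a fraction $\rho$ of the mean square noise. Noise created at time $T$ is then reduced by about $M^{-a(1-\rho)}$ in expectation at time $MT$, but it acts $M$ times longer. As with the random products studied by Kesten [12], this expected gain can come from rare runs. We realize it with high probability by releasing many small perturbations at separate times. One more coordinate converts the accumulated noise into displacement, by a noise-induced drift of the kind studied in [5].

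We first select the time windows. The first step is a form of Pliss's argument [17].

**Lemma 3.5** *Suppose that (A) holds and (B) fails. For each $M=2^J$ with $J\geq1$, there is an infinite set $\mathcal T\subset\mathbb N$ such that, for $T\in\mathcal T$,*
$$\sum_{T\le k<2T}p_k\le a\ln2,\qquad\sum_{T\le k<MT}p_k\le a\ln M,\qquad\max_{T\le k<MT}p_k\to0\ \text{ as }T\to\infty.\tag{3.14}$$

*Proof.* Infinitely many powers $T$ of two satisfy $\sum_{T\le k<2^iT}p_k\le ai\ln2$ for all $1\le i\le J+1$. Otherwise, a tail of $\mathbb N$ could be tiled by intervals $[T,2^iT[$, with $i\le J+1$, on which this inequality fails. That would contradict (3.13).

Suppose that the maximum in (3.14) exceeds some $\varepsilon\in\left]0,1/2\right]$ for all large such $T$. Call $k$ heavy if $p_k>\varepsilon$. The interval $[T,2MT[$ contains at most $n_0=a\ln(2M)/\varepsilon$ heavy indices, and the first is below $MT$. So for some heavy $T_*$, the next heavy index in this interval, or else $2MT$, is at distance more than $MT/n_0>T_*/(2n_0)$.

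Since $1-t\ge4^{-t}$ on $[0,1/2]$, the probability of a refresh at $T_*$ and none in this gap is at least $\varepsilon4^{-a\ln(2M)}$. This gives (B), a contradiction. □

For an integer $n\ge3$, which will be $n_p$, set
$$b=2\eta/n,\qquad\delta=b^2,\qquad\bar\theta=(1+\delta)^{-1},\qquad\Theta=[(1+2\delta)^{-1},\bar\theta].$$
Let $\chi_k$ be $1$, $-1$ or $0$ according as $i_k=1$, $i_k=2$ or $i_k\ge3$. The variables $\eta\chi_k$ and $\eta\chi_k^2-b$ are centered and uncorrelated, with variances $\eta b$ and $\eta b-b^2$. Put
$$\mathsf P_k\xi=(1-2\eta\chi_k^2)\xi_k+\eta\chi_k^2\xi_{k-1}.$$
Then $|\mathsf P_k\xi|\le\max\{|\xi_k|,|\xi_{k-1}|\}$. Hence a solution of $\xi_{k+1}=\theta\mathsf P_k\xi$ for $k\geq t$, with $\theta\in\Theta$, satisfies
$$|\xi_{t+j}|\le\bar\theta^{j/2}\max\{|\xi_t|,|\xi_{t-1}|\}.\tag{3.15}$$

**Lemma 3.6** *There are $n$ and $j_0$ such that, for every $\theta\in\Theta$, the solution of*
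$$\zeta_{k+1}=\theta(\mathsf P_k\zeta+\eta\chi_k^2-b),\qquad\zeta_0=\zeta_{-1}=0,$$
*satisfies $\mathsf E\zeta_k^2\ge\rho$ and $\mathsf E\tilde\zeta_k^2\ge\rho$ for all $k\ge j_0$.*

*Proof.* We have $|\zeta_k|\le1/(1-\bar\theta)$. Compare $\zeta$ with the solution started from zero at a later time, which is a shifted copy of $\zeta$ in law. By (3.15), the limits $P=\lim\mathsf E\zeta_k^2$ and $P'=\lim\mathsf E\zeta_k\zeta_{k-1}$ exist uniformly in $\theta$. Thus $\mathsf E\tilde\zeta_k^2\to\tilde P=5P-4P'$.

The recursion can be written as
$$\zeta_{k+1}=\theta\big[(1-2b)\zeta_k+b\zeta_{k-1}+(\eta\chi_k^2-b)(1-\tilde\zeta_k)\big].$$
Therefore $\mathsf E\zeta_k=0$, and
$$\begin{aligned}P'&=\theta\big[(1-2b)P+bP'\big],\\ P&=\theta^2\big[((1-2b)^2+b^2)P+2b(1-2b)P'+(\eta b-b^2)(1+\tilde P)\big].\end{aligned}$$
Since $\theta=1-\mathcal O(b^2)$, the first equation shows that $P'$ and $\tilde P$ both equal $(1+\mathcal O(b))P$. The second becomes $P=(1-2b+\eta b+\mathcal O(b^2))P+\eta b+\mathcal O(b^2)$. So $P$ and $\tilde P$ tend to $\eta/(2-\eta)>\rho$ as $n\to\infty$, uniformly in $\theta$. □

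We fix this $n$ and define the instances.

**Definition 3.7** *A source consists of a symmetric $d\times d$ matrix $\Omega$, a vector $c\in\mathbb R^d$ with $\ker\Omega\cap c^\perp=\{0\}$, and a unit vector $Z_0\in\mathbb R^{2d}$. Its signal is*
$$\varphi(t)=\langle(c,0)\mid e^{-tA}Z_0\rangle,\qquad A=\begin{pmatrix}bcc^\top&\Omega\\-\Omega&0\end{pmatrix}.$$
*Take a source, positive integers $T_1,\dots,T_R$ and numbers $\epsilon,\lambda>0$. The primal variable is $x=(s,X,U)\in\mathbb R\times\mathbb R^R\times(\mathbb R^d)^R$ and the dual variable is $V\in(\mathbb R^d)^R$. Set $g^\star=\ell_j^\star=0$, $h_3=\dots=h_n=0$, and*
$$\begin{gathered}h_{1,2}(x)=\frac\eta2\sum_{r=1}^R\big(X^r\pm T_r^{-1/2}\langle c\mid U^r\rangle\big)^2,\qquad Lx=(T_r^{-1}\Omega U^r)_{r\le R},\\ f(x)=\frac\delta2\Big(1+\frac1{1+s}\Big)\|X\|^2+\lambda s\ \text{ if }s\ge0,\qquad f(x)=+\infty\ \text{ otherwise.}\end{gathered}\tag{3.16}$$
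*The initial point has $s=0$, $X=0$ and $(U^r,V^r)=\sqrt\epsilon\,Z_0$ for every $r$.*

The function $f$ is convex and lower semicontinuous, and the origin is a saddle point. The primal problem is to minimize $h+f$ subject to $Lx=0$, and its only solution is $0$. When all $T_r$ are large, the gradients $\nabla h_i$ are $\eta_0$-Lipschitz and $\|L\|$ is as small as we wish. From $\frac{d}{dt}\|e^{-tA}Z_0\|^2=-2b\varphi(t)^2$ we get $|\varphi|\le\|c\|$ and $\int_0^\infty\varphi^2\le1/(2b)$.

The proximal step multiplies the $X$-component by $\theta_k=(1+\delta+\delta/(1+s_{k+1}))^{-1}\in\Theta$, and
$$s_{k+1}=\max\Big\{0,\ s_k+\frac{\delta\|X_{k+1}\|^2}{2(1+s_{k+1})^2}-\lambda\Big\}.\tag{3.17}$$
Fix a block $r$. Write $T=T_r$, $\xi_k=\sqrt{T/\epsilon}\,X^r_k$, $Z_k=(U^r_k,V^r_k)/\sqrt\epsilon$ and $\varphi_k=\langle(c,0)\mid\tilde Z_k\rangle$. Algorithm 3.1 becomes
$$\xi_{k+1}=\theta_k\big[\mathsf P_k\xi+(\eta\chi_k^2-b)\tilde\xi_{\kappa(k)}-\eta\chi_k(\varphi_k-\varphi_{\kappa(k)})\big],\tag{3.18}$$
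$$Z_{k+1}=Z_k-T^{-1}\big(A\tilde Z_k+\upsilon_k(c,0)\big),\tag{3.19}$$
where $\upsilon_k=\eta\chi_k(\tilde\xi_k-\tilde\xi_{\kappa(k)})+(\eta\chi_k^2-b)(\varphi_k-\varphi_{\kappa(k)})$. The other blocks and the parameters $\epsilon,\lambda$ enter only through $\theta_k$. The next three lemmas hold uniformly with respect to them.

**Lemma 3.8** *For every source and $M>1$, there is $C$, independent of $T$, such that*
$$\max_{k\le MT}\mathsf E\big[\xi_k^2+\tilde\xi_{\kappa(k)}^2\big]\le C,\qquad\mathsf E\max_{k\le MT}|\varphi_k-\varphi(k/T)|^2\le C/T.$$

*Proof.* Condition on all coins, so that $\kappa$ is deterministic, and let $\|\cdot\|_2$ be the conditional $L^2$ norm. Put $\alpha_k=\max_{j\le k}\|\xi_j\|_2$ and $\beta_k=\max_{j\le k}\|Z_j\|_2$.

Given the past, the bracket in (3.18) has mean $(1-2b)\xi_k+b\xi_{k-1}$. Its variance is at most $\eta b[(\tilde\xi_k-\tilde\xi_{\kappa(k)})^2+(\varphi_k-\varphi_{\kappa(k)})^2]$. Since $\theta_k\le1$ and $b\le\eta\le1/20$,
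$$\|\xi_{k+1}\|_2^2\le(1-b)^2\alpha_k^2+36\eta b(\alpha_k^2+\|c\|^2\beta_k^2)\le(1-0.15b)\alpha_k^2+1.8b\|c\|^2\beta_k^2.$$
By induction, $\alpha_k^2\le12\|c\|^2\beta_k^2$. Thus $\|\upsilon_k\|_2\le C\beta_k$, and (3.19) gives $\beta_{k+1}\le(1+C/T)\beta_k$. This proves the first bound.

The $\upsilon_k$ are martingale differences. By Doob's inequality, $D=T^{-1}\max_{k\le MT}|\sum_{j<k}\upsilon_j|$ satisfies $\|D\|_2^2\le C/T$. The sequence $e^{-kA/T}Z_0$ solves (3.19) without $\upsilon_k$, up to an error $\mathcal O(T^{-2})$ per step. Gronwall's lemma gives $\max_{k\le MT}\|Z_k-e^{-kA/T}Z_0\|\le C(D+1/T)$, and the second bound follows. □

Set $T'=\lfloor MT\rfloor$ and $C_0=4/(1-\bar\theta)$. Let $N$ be the number of refreshes in $[T,T'[$.

**Lemma 3.9** *Let $(W_k)$ be a real sequence with $|W_T|,|W_{T-1}|,|\tilde W_{\kappa(T-1)}|\le\varepsilon$. Suppose that*
$$|W_{k+1}|\le\bar\theta\max\{|W_k|,|W_{k-1}|\}+|\tilde W_{\kappa(k)}|+\varepsilon\qquad(T\le k<T').$$
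*Then $|W_k|\le C_0^{N+1}\varepsilon$ for $T\le k\le T'$.*

*Proof.* We use induction on the number $j$ of refreshes that have occurred in the window. In the stretch after $j$ refreshes, the snapshot has modulus at most $3C_0^j\varepsilon$. The bound $C_0^{j+1}\varepsilon$ is preserved throughout this stretch because $\bar\theta C_0^{j+1}+4C_0^j=C_0^{j+1}$. □

We now freeze the coefficients. Let $W_k=\xi_k$ for $k\le T$. For $T\le k<T'$, let
$$W_{k+1}=\theta_{T-1}\big[\mathsf P_kW+(\eta\chi_k^2-b)\tilde W_{\kappa(k)}-\eta\chi_k\psi_k\big],\qquad\psi_k=\varphi(k/T)-\varphi(\kappa(k)/T).\tag{3.20}$$
Given $N_0\in\mathbb N$ and $B_0\ge1$, define
$$\mathcal A=\big\{|\xi_T|,|\xi_{T-1}|,|\tilde\xi_{\kappa(T-1)}|\le B_0\big\}\in\mathcal F_T,\qquad Y=\frac{\mathbf 1_{\{N\le N_0\}}}T\sum_{T<k\le T'}W_k^2.$$
On $\mathcal A\cap\{N\le N_0\}$, Lemma 3.9 gives
$$|W_k|\le B_1:=C_0^{N_0+1}(B_0+\|c\|)\qquad(T-1\le k\le T').\tag{3.21}$$
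In particular, $Y\le MB_1^2$ on $\mathcal A$.

**Lemma 3.10** *For every $\Gamma>0$, there are a source, numbers $M>1$ and $N_0$, and an infinite set $\mathcal T$ with the following property. For every $B_0\geq1$ and all sufficiently large $T\in\mathcal T$, we have $\mathsf E_TY\ge\Gamma$ on $\mathcal A$.*

*Proof.* Let $\|\cdot\|_2$ be the $L^2$ norm conditional on $\mathcal F_T$ and on all coins. Under this conditioning, $\theta_{T-1}$ and the $\psi_k$ are constants. The variance contributed by $\chi_k\psi_k$ in (3.20) gives
$$\min\{\|W_{k+1}\|_2^2,\|\tilde W_{k+1}\|_2^2\}\ge\tfrac12\eta b\,\psi_k^2.\tag{3.22}$$

*Case 1: (B) holds.* Let $\mathcal T$ be the set of times in (B), and take $M=1+\gamma$ and $N_0=1$. Choose
$$\Omega=2\pi\operatorname{diag}(1,\dots,d),\qquad c=(1,\dots,1),\qquad Z_0=(c/\sqrt d,0).$$
Duhamel's formula and the Cauchy–Schwarz inequality yield
$$\varphi(1)=\sqrt d-b\int_0^1\sum_{j=1}^d\cos\big(2\pi j(1-t)\big)\,\varphi(t)\,dt\ge\sqrt d-b\sqrt{\frac d2}\sqrt{\frac1{2b}}\ge\frac{\sqrt d}2.$$
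With probability at least $\gamma$, the only refresh in $[T,T'[$ is at $T$. In that event, $\psi_k=\varphi(k/T)-\varphi(1)$. By (3.22), as $T\to\infty$,
$$\mathsf E_TY\ge\frac{\gamma\eta b}2\int_1^M(\varphi(t)-\varphi(1))^2dt-o(1)\ge\frac{\gamma\eta b}2\Big(\frac{\gamma d}8-\frac1{2b}\Big)-o(1).$$
It suffices to take $d$ large.

*Case 2: (B) fails.* Then (A) holds. By (3.13), there is a power of two $M\ge8$ with $\eta M^{1-a(1-\rho)}\ge3200\,\Gamma$. Take $\mathcal T$ from Lemma 3.5, and choose $N_0$ with $\rho^{N_0}\le M^{-a(1-\rho)}/8$. Use the source $d=1$, $\Omega=0$, $c=b^{-1/2}$, $Z_0=(1,0)$. Its signal is $\varphi(t)=b^{-1/2}e^{-t}$.

Given $B_0$, choose $j_1\ge j_0$ so large that $\varepsilon_1:=3B_1\bar\theta^{(j_1-1)/2}$ satisfies $N_0\varepsilon_1\le\frac12\sqrt{\eta\rho^{N_0}/50}$. Let $\mathcal C$ be the event that there is no refresh in $[T,2T[$, that $N\le N_0$, and that the refreshes $t_1<\dots<t_N$ in the window are at least $j_1$ apart. Put $t_{N+1}=MT$. We work on $\mathcal A\cap\mathcal C$.

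For $2T-1\le k<t_1$ we have $\kappa(k)\le T-1$, so $|\psi_k|\ge b^{-1/2}(e^{-1}-e^{-2})\ge b^{-1/2}/5$. By (3.22), both $\|W_k\|_2^2$ and $\|\tilde W_k\|_2^2$ are at least $\eta/50$ for $2T\le k\le t_1$.

On $[t_i,t_{i+1}]$, linearity splits $W$ into three parts:

- The first is $\tilde W_{t_i}$ times an independent copy of the sequence $\zeta$ of Lemma 3.6.
- The second solves the homogeneous recursion and is bounded by (3.15) and (3.21).
- The third is a linear combination of the $\chi_j\psi_j$, $j\ge t_i$, whose coefficients depend only on the squares $\chi_l^2$. It has mean zero given these squares and the past before $t_i$.

By Jensen's inequality, discarding the third part does not increase the $L^2$ norm. Hence
$$\min\{\|W_k\|_2,\|\tilde W_k\|_2\}\ge\sqrt\rho\,\|\tilde W_{t_i}\|_2-\varepsilon_1\qquad(t_i+j_1\le k\le t_{i+1}).\tag{3.23}$$
By induction on $i$, we get $\|W_k\|_2^2\ge\eta\rho^N/200$ for all but at most $N_0j_1$ indices $k\in[2T,MT]$. For large $T$, it follows that, on $\mathcal A$,
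$$\mathsf E_TY\ge\frac{\eta M}{400}\,\mathsf E[\rho^N\mathbf 1_{\mathcal C}].$$

If only the first requirement in $\mathcal C$ is imposed, the last expectation equals
$$\prod_{T\le k<2T}(1-p_k)\prod_{2T\le k<MT}\big(1-(1-\rho)p_k\big).$$
By (3.14), this is at least $(1-o(1))2^{-a}M^{-a(1-\rho)}$. The requirement $N\le N_0$ removes at most $\rho^{N_0}$. The spacing requirement removes at most $j_1a\ln M\cdot\max_{T\le k<MT}p_k=o(1)$. Since $2^{-a}>1/4$, we obtain $\mathsf E[\rho^N\mathbf 1_{\mathcal C}]\ge M^{-a(1-\rho)}/8$ for large $T$. Thus $\mathsf E_TY\ge\Gamma$. □

The next proposition turns this expected gain into a displacement of the true iterates.

**Proposition 3.11** *For every integer $l\ge1$, there are data in Definition 3.7 with $\|\mathsf x_0\|^2=2^{-l}$, a time $k_l$, and $\lambda_l>0$ such that*
$$\mathsf P(s_{k_l}\ge l)\ge1-2^{-l}\qquad\text{for every }\lambda\in\left]0,\lambda_l\right].$$
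*The time $k_l$ and all $T_r$ can be taken arbitrarily large.*

*Proof.* Put $\varepsilon=2^{-l}$. We choose the parameters in the following order.

1. Take $\Gamma\ge4$ with $\delta\varepsilon\Gamma/8\ge(l+2)^3$, and apply Lemma 3.10.
2. By Lemma 3.8, take $B_0$ such that $\mathsf P(\mathcal A^c)\le\varepsilon/12$ for every $T$. Set $B_2=MB_1^2$ and $\varepsilon_0=[2MB_1C_0^{N_0+1}(1+4B_1)]^{-1}$.
3. Take $R$ so large that $\epsilon:=\varepsilon/R\le\varepsilon_0/B_2$ and $16(B_2+\Gamma)^2/(\Gamma^2R)\le\varepsilon/3$.
4. Take $T_1,\dots,T_R\in\mathcal T$ with $T_{r+1}>T'_r$, large enough for Lemma 3.10. By Lemma 3.8, we may also require that, with probability at least $1-\varepsilon/3$, every block satisfies $\max_{k\le T'_r}|\varphi_k-\varphi(k/T_r)|\le\varepsilon_0$. Call this event $\mathcal D$.
5. Set $k_l=T'_R$ and $\lambda_l=\varepsilon_0/k_l$.

Write $\mathcal A_r$ and $Y_r$ for the objects attached to block $r$, and put $\mathcal E_r=\sum_{T_r<k\le T'_r}\|X_k\|^2$. We claim that
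$$\mathcal E_r\ge\epsilon(Y_r-1)\qquad\text{on }\mathcal A_r\cap\mathcal D.\tag{3.24}$$
This is clear if $N>N_0$. It is also clear if $\mathcal E_r\ge\varepsilon_0$, because $\varepsilon_0\ge\epsilon B_2$.

In the remaining case, (3.17) gives $|\theta_k-\theta_{T_r-1}|\le\mathcal E_r+\lambda k_l\le2\varepsilon_0$ throughout the window. Subtracting (3.20) from (3.18) shows that Lemma 3.9 applies to $\xi-W$, with the bound $(1+4B_1)\varepsilon_0$. Thus $|\xi_k-W_k|\le1/(2MB_1)$, and so $\xi_k^2\ge W_k^2-1/M$. Since $\|X_k\|^2\ge\epsilon\xi_k^2/T_r$, summation proves (3.24).

Let $Y^*_r=Y_r$ on $\mathcal A_r$, and $Y_r^*=\Gamma$ elsewhere. Then $\mathsf E_{T_r}Y^*_r\ge\Gamma$ and $0\le Y_r^*\le B_2+\Gamma$. The windows are disjoint, so the variables $Y_r^*-\mathsf E_{T_r}Y^*_r$ are martingale differences. By Chebyshev's inequality, $\sum_rY_r^*\ge3\Gamma R/4$ except with probability $\varepsilon/3$. By Markov's inequality, at most $R/4$ of the events $\mathcal A_r$ fail, except with probability $\varepsilon/3$. Therefore, with probability at least $1-\varepsilon$,
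$$\sum_{k\le k_l}\|X_k\|^2\ge\epsilon\Big(\frac{\Gamma R}2-R\Big)\ge\frac{\varepsilon\Gamma}4.$$

On this event, let $\bar s=\max_{k\le k_l}s_k$. Summing (3.17) and using $\lambda k_l\le1$ gives $(1+\bar s)^3\ge\delta\varepsilon\Gamma/8\ge(l+2)^3$. Since $s_{k+1}\ge s_k-\lambda$, we conclude that $s_{k_l}\ge\bar s-1\ge l$. □

**Theorem 3.12** *Let $\tau,\sigma,\mu>0$, and let $(q_k)$ be arbitrary. Suppose that $(p_k)$ satisfies (A) or (B). Then there are an instance of Problem 1.1 and an initial point for which Algorithm 3.1 satisfies*
$$\|x_k\|\to+\infty\quad\text{a.s.}$$
*This instance has a saddle point and a unique primal solution. Its functions $h_i$ are quadratic, $g^\star=\ell^\star=0$, and $\|L\|$ can be made arbitrarily small.*

*Proof.* Apply Proposition 3.11 for $l=1,2,\dots$, with $k_l$ strictly increasing. Take all $T_r$ large enough to meet the required bounds on $\nabla h_i$ and $L$. In the $l$-th instance, choose $\lambda=\min\{\lambda_l,1/k_{l+1}\}$.

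Form the Hilbert direct sum of these instances, which all have the same number $n$ of components. The initial point has squared norm $\sum_l2^{-l}=1$. The sum of the functions $f$ is nonnegative, convex and lower semicontinuous, and it vanishes at $0$. The origin is a saddle point, and $0$ is the only primal solution.

Algorithm 3.1 acts separately on the summands. By the Borel–Cantelli lemma, a.s. the coordinate $s$ of the $l$-th summand is at least $l$ at time $k_l$ for all large $l$. It then stays at least $l-1$ until time $k_{l+1}$. Hence $\|x_k\|\to+\infty$ a.s. □

**Remark 3.13**

(i) The sequence $p_k=1/(k+1)$ makes the snapshot time uniform on $\{0,\dots,k\}$. It satisfies (A) for every $\tau>0$, so no constant stepsize makes it safe.

(ii) Every deterministic schedule with $\mathcal O(\ln k)$ refreshes fails for every stepsize. Indeed, either it has finitely many refreshes and (A) holds, or its refresh times satisfy $\limsup t_{j+1}/t_j>1$ and (B) holds. This does not conflict with [3], which averages its snapshots and treats minimization.

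(iii) If (B) fails, the instance has $L=0$ and is a minimization problem. The primal-dual coupling is used only to defeat predictable refreshes.

(iv) Exchanging the primal and dual variables gives the same theorem for $(q_k)$, with $\sigma\nu$ in place of $\tau\mu$.

## 4 Complexity

Consider the instances with $\max\{\mu,\nu,\|L\|\}\le\Lambda$, and take $\tau=\sigma=\eta/\Lambda$. Call a pair of sequences $(p,q)$ *admissible* if Algorithm 3.1 converges weakly a.s. on all these instances, from every initial point. The expected number of primal full gradients up to time $k$ is $\sum_{j\le k}p_j$. We therefore define
$$a^*(\eta)=\inf_{(p,q)\text{ admissible}}\ \liminf_{k\to\infty}\frac1{\ln k}\sum_{j\le k}p_j.$$

**Corollary 4.1** *For $0<\eta\le1/20$,*
$$1+\frac\eta{2(1-\eta)}\ \le\ a^*(\eta)\ \le\ 1+\frac1{\big(\sqrt{2/\eta-4}-2\big)^2-1}.\tag{4.1}$$
*In particular, $a^*(\eta)=1+\eta/2+\mathcal O(\eta^{3/2})$ as $\eta\to0$. The same bounds hold for the dual full gradients.*

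*Proof.* The lower bound follows from Theorem 3.12. For $p_k=q_k=a/(k+a)$, Example 2.4 shows that (3.7) holds whenever $\sqrt{a/(a-1)}<\sqrt{2/\eta-4}-2$. This is the case for every $a$ larger than the right side of (4.1). □

**Remark 4.2** For $\eta=1/20$, (4.1) reads $1+1/38\le a^*\le1+1/15$. The probabilities $1.1/(k+1.1)$ are then admissible. Refreshing at the powers of two is not admissible, although it uses more full gradients, about $1.44\ln k$.

**Corollary 4.3** *Take $\eta=1/20$ and $p_k=q_k=1.1/(k+1.1)$. Fix $\beta>0$ and $\mathsf x^\dagger\in\mathcal S$, and put $D=\|\mathsf x_0-\mathsf x^\dagger\|$. The average $\bar{\mathsf x}_k=k^{-1}\sum_{j=1}^k\mathsf x_j$ satisfies $\mathsf E\,G_\beta(\bar{\mathsf x}_k;\mathsf x^\dagger)\le\varepsilon$ after an expected number*
$$\mathcal O\Big((n_p+n_d)\log\Big(2+\frac{\Lambda D^2}\varepsilon\Big)+\frac{\Lambda D^2}\varepsilon\Big)$$
*of component gradient evaluations.*

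*Proof.* By (3.8) and convexity, $\mathsf E\,G_\beta(\bar{\mathsf x}_k;\mathsf x^\dagger)=\mathcal O(\Lambda D^2/k)$. The first $k$ iterations use at most $4k+(n_p+n_d)(1+1.1\ln k)$ evaluations in expectation. □

This bound has the form obtained in [3] for minimization. Here it holds for Problem 1.1, with one loop and with parameters that do not depend on $n_p$, $n_d$ or $\varepsilon$.

## 5 Conclusion

With constant stepsizes, the loopless primal-dual method needs $(1+\eta/2+\mathcal O(\eta^{3/2}))\ln k$ full gradients of each finite sum to converge on every instance. The probabilities $a/(k+a)$ attain this count, and no other sequence of independent coins improves its first two terms.

We have not determined $a^*(\eta)$ beyond first order. The divergent instance is infinite-dimensional. Proposition 3.11 gives arbitrarily large amplification in finite dimensions, but the threshold in a fixed dimension may be smaller. Finally, the lower bound concerns Algorithm 3.1 and does not cover refresh rules that depend on the iterates or on earlier coins.

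## References

[1] A. Alacaoglu and Y. Malitsky, Stochastic variance reduction for variational inequality methods, *Proc. COLT*, PMLR, Vol. 178, pp. 778–816, 2022.

[2] A. Alacaoglu, Y. Malitsky and V. Cevher, Forward-reflected-backward method with variance reduction, *Comput. Optim. Appl.*, Vol. 80, pp. 321–346, 2021.

[3] Z. Allen-Zhu and Y. Yuan, Improved SVRG for non-strongly-convex or sum-of-non-convex objectives, *Proc. ICML*, PMLR, Vol. 48, 2016.

[4] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[5] G. Blanc, N. Gupta, G. Valiant and P. Valiant, Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process, *Proc. COLT*, PMLR, Vol. 125, 2020.

[6] V. Cevher and B. C. Vũ, A reflected forward-backward splitting method for monotone inclusions involving Lipschitzian operators, *Set-Valued Var. Anal.*, Vol. 29, pp. 163–174, 2021.

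[7] P. L. Combettes and J.-C. Pesquet, Primal-dual splitting algorithm for solving inclusions with mixtures of composite, Lipschitzian, and parallel-sum type monotone operators, *Set-Valued Var. Anal.*, Vol. 20, pp. 307–330, 2012.

[8] P. L. Combettes and J.-C. Pesquet, Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping, *SIAM J. Optim.*, Vol. 25, pp. 1221–1248, 2015.

[9] O. Fercoq, Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient, *Open J. Math. Optim.*, Vol. 4, No. 6, 2023.

[10] T. Hofmann, A. Lucchi, S. Lacoste-Julien and B. McWilliams, Variance reduced stochastic gradient descent with neighbors, *Adv. Neural Inf. Process. Syst.*, Vol. 28, 2015.

[11] R. Johnson and T. Zhang, Accelerating stochastic gradient descent using predictive variance reduction, *Adv. Neural Inf. Process. Syst.*, Vol. 26, 2013.

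[12] H. Kesten, Random difference equations and renewal theory for products of random matrices, *Acta Math.*, Vol. 131, pp. 207–248, 1973.

[13] D. Kovalev, S. Horváth and P. Richtárik, Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop, *Proc. ALT*, PMLR, Vol. 117, pp. 451–467, 2020.

[14] Z. Li, ANITA: An optimal loopless accelerated variance-reduced gradient method, arXiv:2103.11333, 2021.

[15] H. Liu, T. Guo and C. Han, Relating checkpoint update probabilities to momentum parameters in single-loop variance reduction methods, arXiv:2601.02899, 2026.

[16] Y. Malitsky, Projected reflected gradient methods for monotone variational inequalities, *SIAM J. Optim.*, Vol. 25, pp. 502–520, 2015.

[17] V. A. Pliss, On a conjecture of Smale, *Differ. Uravn.*, Vol. 8, pp. 268–282, 1972.

[18] H. Robbins and D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in *Optimizing Methods in Statistics*, Academic Press, pp. 233–257, 1971.

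[19] A. Salim, L. Condat, K. Mishchenko and P. Richtárik, Dualize, split, randomize: Toward fast nonsmooth optimization algorithms, *J. Optim. Theory Appl.*, Vol. 195, pp. 102–130, 2022.

[20] Q. Tran-Dinh, O. Fercoq and V. Cevher, A smooth primal-dual optimization framework for nonsmooth composite convex minimization, *SIAM J. Optim.*, Vol. 28, pp. 96–134, 2018.

[21] B. C. Vũ and D. Papadimitriou, Doubly stochastic primal dual splitting algorithm with variance reduction for saddle point problems, preprint.
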